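# Minimax testing of shape invariance in a semiparametric mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two unknown densities are observed through mixtures with known, varying proportions. We determine how small a departure from a common shape can be detected. For bounded densities on the line with Sobolev smoothness $s$ and a bounded fourth moment, the minimax $L^2$ separation rate for testing equality up to location and scale is $n^{-2s/(4s+1)}$ if $s\ge 3/4$, and $(\sqrt{\log n}/n)^{2s/(4s+1)}$ if $s<3/4$. Under a corresponding moment condition we find the rate for every closed group of affine maps of $\mathbb R^d$. The logarithm is present exactly when the group contains a circle, or is not discrete and $s<1-d/4$. These rates are attained by a randomized test whose level is guaranteed for every sample size, with no assumption on the components. For shifted curves in Gaussian noise, over Sobolev balls, we show that the logarithm in Collier's upper bound is necessary, and we find the exact constant.

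MSC 2020 subject classification: Primary 62G10, 62C20; secondary 62P10.

Keywords: curve registration, minimax separation rate, mixture model, phase transition, shape invariance.

## 1 Introduction

In a gene mapping experiment the genotype at a quantitative trait locus is not observed. The markers only give a probability for each genotype, so the trait follows a mixture whose proportions are known and vary between individuals. The effect of the gene is usually summarized by a change of location and of scale; see Liu *et al.* (2020) for the likelihood theory when the shape is known. This summary is adequate only if the components have the same shape.

San Cristobal-Gaudy and Gijbels (hereafter SG) leave the shape unspecified, as Härdle and Marron (1990) did for regression curves. They propose to test shape invariance by the smallest squared distance $\hat L(\hat\theta)$ between two aligned kernel estimates. Their Theorem 3 states a normal limit at the scale $n^{-1/2}$. That limit is in fact degenerate, because their bounds (4.4) and (4.5) give $\hat L(\hat\theta)=o_P(n^{-7/10})$ under the null hypothesis. Two questions therefore remain: how to calibrate such a test, and which departures any test can detect.

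If the alignment is known, this is a two-sample problem. Its separation rate is $n^{-2s/(4s+d)}$ for smoothness $s$ in dimension $d$; see Ingster (1987) and Arias-Castro *et al.* (2018), and Autin and Pouet (2011) for mixtures. Hall *et al.* (2013) construct tests for unknown location and scale. The closest minimax result known to us is that of Collier (2012), for two periodic curves in Gaussian noise with an unknown shift. His upper bound has a logarithmic factor which his lower bound lacks. He suggested that the factor might be necessary, and left this open.

We solve the problem of SG for every closed group of affine maps, over bounded Sobolev classes with a moment condition. The rate is $(\sqrt{\ell_n}/n)^{2s/(4s+d)}$, where $\ell_n$ is $1$ or $\log n$. The main cases are these.

| Unknown alignment | $\ell_n=\log n$ exactly when |
|---|---|
| location and scale, one trait | $s<3/4$ |
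| location and scale of each of $d$ traits | $s<1-d/4$ |
| rigid motion or general affine map, $d\ge2$ | always |
| discrete group | never |

The reason for the transition is simple. A test must examine details of width about $n^{-2/(4s+d)}$. The bulk of the distributions fixes the alignment to within $n^{-1/2}$, unless it has a rotational symmetry. When many alignments remain possible at the width of the details, one of them makes two unrelated patterns agree by chance.

Section 2 describes the model and the test. Section 3 bounds its power, and Section 4 shows that no test has a better rate. Section 5 settles Collier's question with the exact constant. Open problems are collected in Section 6.

## 2 Comparison of two shapes under a group of transformations

Let $(X_i,A_i)$, $i=1,\dots,n$, be independent copies of $(X,A)\in\mathbb R^d\times[0,1]$. The law of $A$ is known, with mean $\bar a$ and variance $v>0$. Given $A=a$, the law of $X$ is
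$$(1-a)G_1+aG_2. \tag{2.1}$$
The values $a=0$ and $a=1$ need not occur.

Let $\Gamma$ be a closed subgroup of the group of invertible affine maps of $\mathbb R^d$. We regard an affine map as a point of $\mathbb R^p$, where $p=d^2+d$. We write $\tau G$ for the image of a measure $G$ under $\tau$, and $\tau g$ for its density. The null hypothesis is
$$H_0:\quad G_2=\tau G_1\ \text{ for some }\tau\in\Gamma .$$
For densities, the departure from $H_0$ is measured by
$$D(g_1,g_2)=\inf_{\tau\in\Gamma}\|\tau g_1-g_2\|_2 .$$
For $d=1$ and the full affine group, $D^2$ is the minimum of the loss of SG, with unit weight and the labels exchanged.

The test has two steps. The first uses the usual unbiased weights for varying mixtures (Maiboroda, 1996),
$$w_1(a)=1-\frac{\bar a(a-\bar a)}{v},\qquad w_2(a)=1+\frac{(1-\bar a)(a-\bar a)}{v}.$$
They satisfy $E[w_j(A)f(X)]=\int f\,dG_j$ for bounded $f$. Put $W=\max_{[0,1]}(|w_1|+|w_2|)$ and $\hat G_j=n^{-1}\sum_i w_j(A_i)\delta_{X_i}$.

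Let $\|\nu\|_{\mathcal C}$ be the supremum of $|\nu(E)|$ over all intersections $E$ of $d$ closed half-spaces. These sets form an affine invariant Vapnik–Chervonenkis class. Hence there is a constant $c_d$ such that, for all $G_1,G_2$,
$$E\|\hat G_j-G_j\|_{\mathcal C}\le c_dW/\sqrt n \tag{2.2}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). We retain the alignments in
$$\hat\Gamma=\Big\{\tau\in\Gamma:\ \|\tau\hat G_1-\hat G_2\|_{\mathcal C}\le \frac{4c_dW}{\alpha\sqrt n}\Big\}.$$

The second step turns $H_0$ into a symmetry of signs. Independently for each $i$, and once for all $\tau$, draw one of three options:
$$(S_i,Z_i(\tau))=\begin{cases}(\operatorname{sign}w_1(A_i),\ \tau X_i)&\text{with probability }|w_1(A_i)|/W,\\ (-\operatorname{sign}w_2(A_i),\ X_i)&\text{with probability }|w_2(A_i)|/W,\\ (0,\ X_i)&\text{otherwise.}\end{cases}$$
Then, for bounded $f$,
$$E[S_if(Z_i(\tau))]=W^{-1}\int f\,d(\tau G_1-G_2). \tag{2.3}$$

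Let $K_0$ be a symmetric, infinitely differentiable density with compact support. Put $K=K_0*K_0$ and $K_h=h^{-d}K(\cdot/h)$, and define
$$U_h(\tau)=\frac1{n(n-1)}\sum_{i\ne j}S_iS_jK_h\big(Z_i(\tau)-Z_j(\tau)\big).$$
Fix a finite set $\mathcal H$ of bandwidths and let $\gamma=\alpha/(2|\mathcal H|)$. Let $q_h(\tau)$ be the $(1-\gamma)$-quantile of $U_h(\tau)$ when the $S_i$ are multiplied by independent fair signs, everything else being fixed.

**The test rejects $H_0$ if for every $\tau\in\hat\Gamma$ there is an $h\in\mathcal H$ with $U_h(\tau)>q_h(\tau)$.**

Calibrating kernel statistics by random signs follows Fromont *et al.* (2013). Restricting a nuisance parameter to a confidence set follows Berger and Boos (1994).

THEOREM 1. *For every $n\ge2$ and all probability measures $G_1,G_2$ satisfying $H_0$, the test rejects with probability at most $\alpha$.*

Proof of Theorem 1.
Let $G_2=\tau G_1$. By (2.2), affine invariance and Markov's inequality, $P(\tau\notin\hat\Gamma)\le\alpha/2$. By (2.3), the pairs $(S_i,Z_i(\tau))$ and $(-S_i,Z_i(\tau))$ have the same law. Given all the $|S_i|$ and $Z_i(\tau)$, the nonzero $S_i$ are therefore independent fair signs. Thus $P(U_h(\tau)>q_h(\tau))\le\gamma$ for each $h$, and a union bound concludes. □

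## 3 Power of the test

We use the following assumptions and notation.

- For $s,B>0$, the class $\mathcal F$ consists of the densities on $\mathbb R^d$ with
$$\|g\|_\infty\le B,\qquad \|g\|_{H^s}\le B,\qquad \int|x|^{p+2}g(x)\,dx\le B,$$
where $H^s$ is the $L^2$ Sobolev space. For $d=1$ the last condition bounds the fourth moment.
- We put $\ell_n=\log n$ in either of the two cases below, and $\ell_n=1$ otherwise.
  - (A) $\Gamma$ contains a circle, that is, a nonconstant periodic one-parameter subgroup.
  - (B) $\Gamma$ is not discrete and $s<1-d/4$.
- The separation rate is $\rho_n=(\sqrt{\ell_n}/n)^{2s/(4s+d)}$.

Constants $c,C$ may depend on all the fixed quantities, but not on $n,g_1,g_2$. The symbol $O_P$ is uniform over $g_1,g_2\in\mathcal F$.

THEOREM 2. *Let $\alpha,\beta\in(0,1)$. There is a constant $C_*$ such that the following holds for all large $n$.*

*(i) The test with $\mathcal H=\{\rho_n^{1/s}\}$ has power at least $1-\beta$ whenever $g_1,g_2\in\mathcal F$ and $D(g_1,g_2)\ge C_*\rho_n$.*

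*(ii) The test with $\mathcal H=\{2^{-k}:0\le k\le2\log_2n\}$, which uses neither $s$ nor $B$, has the same property with $\ell_n$ replaced by $\max(\ell_n,\log\log n)$.*

In cases (A) and (B), not knowing $s$ thus costs nothing in the rate.

Proof of Theorem 2.
Put $\ell=\ell_n$ in (i) and $\ell=\max(\ell_n,\log\log n)$ in (ii). Then $\log(2/\gamma)\le C\ell$. Let $h$ be the smallest element of $\mathcal H$ that is at least $(\sqrt\ell/n)^{2/(4s+d)}$, and put $b_n=h^{-d/2}/n$. Both $h$ and $b_n$ tend to zero at polynomial rates, and $\sqrt\ell\,b_n\le h^{2s}$.

Write Hoeffding's decomposition as
$$U_h(\tau)=\mu(\tau)+2L(\tau)+R(\tau),$$
where $L$ is the centred linear part and $R$ is the degenerate part. With $\Delta_\tau=\tau g_1-g_2$, identity (2.3) gives $\mu(\tau)=W^{-2}\|(K_0)_h*\Delta_\tau\|_2^2$. We need two lemmas.

LEMMA 1. *There are $\eta_0>0$ and a compact set $T\subset\Gamma$ such that, for $g_1,g_2\in\mathcal F$ and $0<\eta\le\eta_0$,*
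$$\Gamma(\eta):=\{\tau\in\Gamma:\|\Delta_\tau\|_{\mathcal C}\le\eta\}\subset T .$$
*If $\Gamma$ contains no circle, then $\Gamma(\eta)$ is covered by at most $C$ balls of radius $C\eta$.*

LEMMA 2.

*(a) $2|L(\tau)|\le\mu(\tau)/2+O_P(n^{-1}\log n)$, uniformly on $T$.*

*(b) $\sup_T|R|=O_P(b_n\sqrt{\log n})$.*

*(c) $E\sup_{|\tau-\tau_0|\le h}R(\tau)^2\le Cb_n^2$ for each $\tau_0\in T$.*

*(d) $\sup_Tq_h\le O_P(b_n\sqrt\ell)$.*

By (2.2), with probability at least $1-\beta/2$ the set $\hat\Gamma$ lies in the nonrandom set $\Gamma_n=\Gamma(C/\sqrt n)\subset T$. We claim that
$$\sup_{\Gamma_n}|R|=O_P(b_n\sqrt{\ell_n}).$$
In cases (A) and (B) this is Lemma 2(b). If $\Gamma$ is discrete, then $T$ is finite and Lemma 2(c) applies. In the remaining case $\Gamma$ contains no circle and $4s+d\ge4$, so $h\ge n^{-1/2}$. By Lemma 1, a bounded number of balls of radius $h$ centred in $T$ cover $\Gamma_n$, and Lemma 2(c) applies again.

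Consequently, with probability at least $1-\beta$,
$$U_h(\tau)-q_h(\tau)\ge\tfrac12\mu(\tau)-Ch^{2s}\qquad\text{for all }\tau\in\hat\Gamma. \tag{3.1}$$
The Fourier transform of $K_0$ exceeds $1/2$ near the origin, and $\|\Delta_\tau\|_{H^s}\le C$ on $T$. Splitting the frequencies at $c/h$ gives
$$D(g_1,g_2)^2\le\|\Delta_\tau\|_2^2\le4W^2\mu(\tau)+Ch^{2s}.$$
The right side of (3.1) is therefore positive when $D(g_1,g_2)$ is a large enough multiple of $h^s$. □

Proof of Lemma 1.
We use the convergence of types theorem (Billingsley, 1966). It states that if $P_k$ and $\tau_kP_k$ converge weakly to laws not carried by a hyperplane, then $(\tau_k)$ is relatively compact in the group of invertible affine maps. The class $\mathcal F$ is tight, and its weak limits have densities bounded by $B$.

If the first assertion failed, there would be $\tau_k$ leaving every compact set and $g_{1k},g_{2k}\in\mathcal F$ with $\|\tau_kg_{1k}-g_{2k}\|_{\mathcal C}\to0$. Along a subsequence this contradicts the theorem.

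Suppose now that $\Gamma$ contains no circle. We show that, for some $c>0$,
$$\|\phi g-g\|_{\mathcal C}\ge c\,|\phi-\mathrm{id}|\qquad\text{if } g\in\mathcal F,\ \phi\in\Gamma,\ |\phi-\mathrm{id}|\le c. \tag{3.2}$$
Otherwise there are $\phi_k,g_k$ with $0<t_k=|\phi_k-\mathrm{id}|\to0$ and $\|\phi_kg_k-g_k\|_{\mathcal C}=o(t_k)$. Along a subsequence, $g_k$ converges weakly to a density $g$, and $(\phi_k-\mathrm{id})/t_k$ converges to a nonzero affine vector field $V$. Its flow $e^{tV}=\lim_k\phi_k^{\lfloor t/t_k\rfloor}$ lies in $\Gamma$.

For $f\in C_c^\infty$, integration by parts against distribution functions gives
$$\Big|\int(f\circ\phi_k-f)g_k\Big|\le\|\partial_1\cdots\partial_df\|_1\,\|\phi_kg_k-g_k\|_{\mathcal C}=o(t_k).$$
Hence $\int(\nabla f\cdot V)g=0$. Applying this to $f\circ e^{tV}$ shows that the flow preserves $g$. By convergence of types, the closure of the flow is compact. It is a nontrivial compact connected abelian Lie group, hence a torus. It therefore contains a circle, and this contradiction proves (3.2).

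Finally, split $T$ into finitely many pieces of small fixed diameter. If $\tau,\tau'\in\Gamma(\eta)$ lie in the same piece, then $\phi=\tau^{-1}\tau'$ satisfies $\|\phi g_1-g_1\|_{\mathcal C}\le2\eta$. By (3.2), $|\tau-\tau'|\le C\eta$. □

Proof of Lemma 2.
For $\tau$ in a neighbourhood of $T$ in $\mathbb R^p$, the density of $Z_i(\tau)$ is bounded by $C$. The functions $\mu,L,R$ are Lipschitz in $\tau$, with constant
$$Ch^{-d-1}\Big(1+n^{-1}\sum_i|X_i|\Big)=O_P(n^4).$$
For (a) and (b) it is thus enough to treat a net of $T$ of mesh $n^{-6}$. Such a net has polynomially many points.

(a) The term $L(\tau)$ is the centred average of the variables $W^{-1}S_i(K_h*\Delta_\tau)(Z_i(\tau))$. They are bounded by $C$ and have second moment at most $C\mu(\tau)$. Bernstein's inequality and a union bound give, with probability tending to one,
$$|L|\le C\sqrt{\mu\log n/n}+C\log n/n$$
on the net. This implies (a).

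(b) We use the inequality of Giné *et al.* (2000); see also Houdré and Reynaud-Bouret (2003). For a bounded symmetric degenerate kernel $k$ and independent identically distributed $Y_i$, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}k(Y_i,Y_j)\Big|\le C\Big(n\|k\|_2x^{1/2}+n\|k\|_{\rm op}x+n^{1/2}\sup_y\|k(y,\cdot)\|_2x^{3/2}+\|k\|_\infty x^2\Big).$$
Here the norms refer to the law of $Y_1$, and $\|k\|_{\rm op}$ is the norm of the integral operator on $L^2$.

For the kernel of $R$, both $L^2$ norms are at most $Ch^{-d/2}$ and the supremum is at most $Ch^{-d}$. The operator norm is at most $C$, by Schur's test. Hence
$$|R(\tau)|\le C\big(b_nx^{1/2}+x/n+b_nn^{-1/2}x^{3/2}+b_n^2x^2\big).$$
For $x=C\log n$ the first term dominates, and a union bound gives (b).

(c) Consider $u\mapsto R(\tau_0+hu)$ on the unit ball of $\mathbb R^p$. A derivative of order $r\le p/2+1$ is the degenerate part of a $U$-statistic whose kernel is bounded by
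$$C(1+|X_i|)^r\,h^{-d}\,I\{|Z_i(\tau)-Z_j(\tau)|\le Ch\}.$$
Here we used that $|X_j|\le C(1+|X_i|)$ on the indicated event. By the moment condition this kernel has second moment at most $Ch^{-d}$. The derivative therefore has second moment at most $Cb_n^2$. Integrate over $u$ and apply the Sobolev embedding of $H^{p/2+1}$ into the bounded functions.

(d) Let $\mathbf K$ be the matrix with entries $S_iS_jK_h(Z_i(\tau)-Z_j(\tau))$ and zero diagonal. Put $x=\log(2/\gamma)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the quantile by the Frobenius and operator norms:
$$n(n-1)q_h(\tau)\le C\big(\|\mathbf K\|_F\sqrt x+\|\mathbf K\|_{\rm op}x\big).$$
Consider the $U$-statistic with kernel $h^dK_h^2(Z_i(\tau)-Z_j(\tau))$. Its mean and linear part are bounded by $C$. Its degenerate part is $o_P(1)$ uniformly on $T$, by the proof of (b). Thus $\sup_T\|\mathbf K\|_F=O_P(n^2b_n)$.

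Every absolute row sum of $\mathbf K$ is at most $Ch^{-d}$ times the largest number of the $X_j$ in one cube of a grid of side $h$. The cubes can be merged into $O(h^{-d})$ sets, each of probability $O(h^d)$. Chernoff's bound then shows that this number is $O_P(nh^d+\log n)$. So
$$\sup_T\|\mathbf K\|_{\rm op}=O_P\big(n^2b_n(h^{d/2}+b_n\log n)\big),$$
and the operator norm term is negligible. □

## 4 Optimality of the rate

THEOREM 3. *Let $B$ be larger than a constant depending on $d,\Gamma,s$. For every $\eta>0$ there is $c_*>0$ such that the following holds for all large $n$. If a test has level $\alpha$ on the null pairs in $\mathcal F^2$, then its power is at most $\alpha+\eta$ at some pair in $\mathcal F^2$ with $D(g_1,g_2)\ge c_*\rho_n$.*

For $\ell_n=1$ the proof is Ingster's random perturbation. For $\ell_n=\log n$ we perturb both densities. Under the null hypothesis the perturbations are copies of each other at a hidden alignment, and under the alternative they are independent. Wu *et al.* (2023) use a related second moment calculation for correlated graphs.

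Proof of Theorem 3.
We give the statistician two independent Poisson samples, with intensities $2ng_1$ and $2ng_2$. Each has at least $n$ points with probability tending to one, and a sample from (2.1) can then be simulated. It suffices to treat this experiment.

If $\ell_n=\log n$, choose a nonconstant one-parameter subgroup $(\phi_t)$ of $\Gamma$, periodic in case (A). If $\ell_n=1$, let $(\phi_t)$ be any nonconstant flow of translations; it only serves to define cells. Let $V$ be the vector field of the flow and choose $x_0$ with $V(x_0)\ne0$. For some $a>0$, the map
$$\Theta(t,u)=\phi_t(x_0+u),\qquad u\in V(x_0)^\perp\cong\mathbb R^{d-1},$$
is a diffeomorphism on a neighbourhood of $[0,2a]^d$.

Choose a density $g_0$ that is positive on $\Theta([0,2a]^d)$ and has $\sqrt{g_0}\in C_c^\infty$. In case (A) take it invariant under the flow. This is achieved by averaging its square root over the circle and normalizing.

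Put $h=\rho_n^{1/s}$ and $\varepsilon=c_0h^s$, where $c_0\le1$ will be small. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. For $i\in\mathbb Z^d$ with $h(i+[0,1]^d)\subset[0,2a]^d$, let $\psi_i$ be the image under $\Theta$ of the signed density $\psi(\cdot/h-i)$. The $\psi_i$ have integral zero and live in disjoint cells. Writing $i+k$ for a shift of the first coordinate, we have
$$\phi_{kh}\psi_i=\psi_{i+k}. \tag{4.1}$$

Let $I$ index the cubes contained in $[0,a]^d$, so that $|I|\asymp h^{-d}$. For $\xi_i\in\{0,\pm1\}$ put
$$g_\xi=g_0+\varepsilon\sum_i\xi_i\psi_i .$$
The perturbation has $H^r$ norm at most $C\varepsilon h^{-r}$ for integers $r$, and hence for $r=s$ by interpolation. For large $B$ and $n$, all $g_\xi$ and $\phi_tg_\xi$, $0\le t\le a$, thus belong to $\mathcal F$. With $\lambda=n\varepsilon^2h^d$ we have
$$h^{-d}\lambda^2=c_0^4\,\ell_n. \tag{4.2}$$
The constants $c,C$ in the next two lemmas do not depend on $c_0$.

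LEMMA 3. *Let $\xi$ be fixed, and let $\xi'$ have independent coordinates which are fair signs on $I$. With probability tending to one, uniformly in $\xi$,*
$$\inf_{\tau\in\Gamma}\|\tau g_\xi-g_{\xi'}\|_1\ge c\varepsilon\qquad\text{and}\qquad D(g_\xi,g_{\xi'})\ge c\varepsilon .$$

LEMMA 4. *Let a density $g$ equal $g_0$ on the cells indexed by a set $I'$. Consider the Poisson sample with intensity $2n(g+\varepsilon\sum_{i\in I'}\xi_i\psi_i)$, where the $\xi_i$ are independent fair signs.*

*(a) Its $\chi^2$ divergence from the sample with intensity $2ng$ is at most $\exp(C|I'|\lambda^2)-1$.*

*(b) The posterior means of the $\xi_i$ are independent and centred, with variances at most $C\lambda$.*

By Lemma 3, it is enough to find a prior on null pairs and a prior on pairs $(g_\xi,g_{\xi'})$ with $\xi,\xi'$ independent, such that the two laws of the data are within $\eta/2$ in total variation.

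*The case $\ell_n=1$.* Compare $(g_0,g_0)$ with $(g_0,g_{\xi'})$, where $\xi'$ has fair signs on $I$. By Lemma 4(a) and (4.2), the $\chi^2$ divergence is at most $\exp(Cc_0^4)-1$. This is small for small $c_0$.

*The case $\ell_n=\log n$.* Put $m=\lceil n^\delta\rceil$, where $\delta>0$ is so small that $mh\log n\to0$. If (A) fails, then $2/(4s+d)>1/2$, and we also require $nm^2h^2\to0$. Let $I^+=\bigcup_{0\le k<m}(I+k)$. Let $\xi$ and $\xi'$ be independent arrays of fair signs, on $I$ and $I^+$ respectively. For $0\le k<m$, define three laws of the data:

- $P_k$ arises from the null pair $(g_\xi,\phi_{kh}g_\xi)$.
- $Q$ arises from the pair $(g_\xi,g_{\xi'})$.
- $P_k'$ arises from $(g_\xi,g_{\xi'})$, conditioned on $\xi'_{i+k}=\xi_i$ for all $i\in I$.

We first show that $P_k$ and $P_k'$ are close, working conditionally on $\xi$. By (4.1),
$$\phi_{kh}g_\xi=\phi_{kh}g_0+\varepsilon\sum_{i\in I}\xi_i\psi_{i+k}.$$
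Replace $\phi_{kh}g_0$ by $g_0$. In case (A) nothing changes. Otherwise the squared Hellinger distance between the two Poisson laws is at most $Cn(mh)^2=o(1)$, because $\sqrt{g_0}$ is smooth and $g_0$ is bounded below on the cells.

Next add fair signs on $I^+\setminus(I+k)$. This set has at most $Cmh^{1-d}$ elements. By Lemma 4(a) and (4.2), the $\chi^2$ divergence is at most $\exp(Cmh\log n)-1=o(1)$. Hence $\max_k\|P_k-P_k'\|_{TV}\to0$.

Let $y_i$ and $y'_j$ be the posterior means of $\xi_i$ and $\xi'_j$ under $Q$. The conditioned prior has density $\prod_{i\in I}(1+\xi_i\xi'_{i+k})$ with respect to the independent prior. Under $Q$ the signs remain independent given the data. Therefore
$$\Lambda_k:=\frac{dP_k'}{dQ}=\prod_{i\in I}(1+y_iy'_{i+k}).$$

For $k\ne k'$, consider the bipartite graph joining $y_i$ to $y'_{i+k}$ and $y'_{i+k'}$. Two successive steps along a path always move the first coordinate by $|k-k'|$ in the same direction, so the graph has no cycle. Every nonconstant monomial in the expansion of $\Lambda_k\Lambda_{k'}$ thus contains a variable to the first power. By Lemma 4(b),
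$$E_Q\Lambda_k\Lambda_{k'}=1\quad(k\ne k'),\qquad E_Q\Lambda_k^2\le\exp(C|I|\lambda^2)\le n^{Cc_0^4}.$$
It follows that
$$\chi^2\Big(\frac1m\sum_kP_k',\ Q\Big)\le n^{Cc_0^4-\delta},$$
which tends to zero for small $c_0$. So $\|m^{-1}\sum_kP_k-Q\|_{TV}\to0$. □

Proof of Lemma 3.
For $\tau\notin T$ the $L^1$ distance is at least $\eta_0$, by Lemma 1. Now fix an integrable function $f$. In each cell of $I$, at least one value of $\xi_i'$ makes the integral of $|f-g_{\xi'}|$ over the cell at least $\varepsilon\|\psi_i\|_1\ge c\varepsilon h^d$. By Hoeffding's inequality, this value occurs in at least a quarter of the cells with probability at least $1-e^{-|I|/8}$. Then $\|f-g_{\xi'}\|_1\ge c\varepsilon$.

The map $\tau\mapsto\tau g_\xi$ is Lipschitz from $T$ to $L^1$, with constant $C/h$. A union bound over a net of polynomial size proves the first assertion. The second follows from
$$\|\tau g_\xi-g_{\xi'}\|_1=2\int(g_{\xi'}-\tau g_\xi)_+\le C\|\tau g_\xi-g_{\xi'}\|_2, \tag{4.3}$$
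which holds because $g_{\xi'}$ is supported in a fixed compact set. □

Proof of Lemma 4.
The signs and points in different cells are independent. In cell $i$, the likelihood ratios of the two signs against $g_0$ are $p_\pm=\prod_x(1\pm\varepsilon\psi_i(x)/g_0(x))$, the product being over the sample points. Put $\lambda_i=2n\varepsilon^2\int\psi_i^2/g_0\le C\lambda$. The Poisson product formula gives, under $g_0$,
$$E_0p_\pm^2=e^{\lambda_i},\qquad E_0p_+p_-=e^{-\lambda_i},\qquad E_0\sqrt{p_+p_-}\ge e^{-\lambda_i}.$$
Thus $(p_++p_-)/2$ has second moment $\cosh\lambda_i\le e^{\lambda_i^2/2}$, which proves (a).

The posterior mean is $(p_+-p_-)/(p_++p_-)$. Under the mixture it is centred, with variance
$$E_0\frac{(p_+-p_-)^2}{2(p_++p_-)}\le E_0(\sqrt{p_+}-\sqrt{p_-})^2\le2\lambda_i .\qquad\square$$

## 5 The exact constant for shifted curves

We turn to Collier's model. The notation of this section is independent of the preceding ones. We observe the Fourier coefficients of two noisy periodic curves,
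$$Y_j=c_j+\sigma\zeta_j,\qquad Y_j'=c_j'+\sigma\zeta_j',\qquad j\ge1,$$
under the following assumptions.

- The $\zeta_j,\zeta'_j$ are independent circular complex normal variables with $E|\zeta_j|^2=E|\zeta_j'|^2=1$, and $\sigma$ is known.
- The distance is $D^2=\min_\tau\sum_j|c_j-e^{\mathrm ij\tau}c_j'|^2$, and the null hypothesis is $D=0$.
- Both sequences lie in the ball $\sum_jj^{2s}|c_j|^2\le B^2$, where $s,B>0$ are known.

Put
$$\kappa=\int_0^1(1-x^{2s})^2dx=\frac{8s^2}{(2s+1)(4s+1)},\qquad \ell=\frac{4\log(1/\sigma)}{4s+1},$$
$$N=\Big(\frac{4sB^2}{\sigma^2\sqrt{\kappa\ell}}\Big)^{2/(4s+1)},\qquad \rho^2=2(4s+1)B^2N^{-2s}.$$
Then $\rho$ is an explicit constant times $(\sigma^2\sqrt{\log(1/\sigma)})^{2s/(4s+1)}$, the rate of Collier's upper bound. Moreover $\log N\sim\ell$, and
$$\rho^2=2B^2N^{-2s}+2\sigma^2\sqrt{\kappa N\ell}. \tag{5.1}$$

THEOREM 4. *Let $0<\eta<1$ and $\sigma\to0$. The infimum over all tests of the sum of the two maximal error probabilities tends to $0$ against $D\ge(1+\eta)\rho$, and to $1$ against $D\ge(1-\eta)\rho$.*

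We use the weights $\omega_j=(1-(j/N)^{2s})_+$ of Ermakov (1990). The difficulty is that the high frequencies of the two curves may be negatively correlated at many shifts. The next lemma, in the spirit of Chang's (2002) theorem on large Fourier coefficients, attributes such correlations to a small set of frequencies from a short list.

LEMMA 5. *Fix $0<\epsilon<1$ and an integer $k\ge1$. For large integers $M$ there is a family $\mathcal E$ of at most $M^{C_\epsilon k}$ subsets of $\{1,\dots,M\}$, each of size at most $C_\epsilon M/k^2$, with the following property. If $\sum_{j\le M}|z_j|\le1$, then for some $E\in\mathcal E$ the set*
$$\mathcal B=\Big\{\tau:\ -\operatorname{Re}\sum_{j\le M,\ j\notin E}z_je^{-\mathrm ij\tau}>\epsilon\Big\}$$
*is covered by at most $C_k$ arcs of length $1/M$.*

Proof of Lemma 5.
Take a regular grid of $M^2$ points on the circle. For grid points $\tau_1,\dots,\tau_k$, put
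$$P(j)=\frac1k\sum_{l=1}^ke^{-\mathrm ij\tau_l},\qquad E_P=\{j\le M:|P(j)|\ge\epsilon/4\}.$$
Call $P$ admissible if $\sum_{j\le M}|P(j)|^4\le3M/k^2$. Let $\mathcal E$ consist of the unions of at most $4/\epsilon$ sets $E_P$ with $P$ admissible. The two size bounds follow by counting and by Markov's inequality.

Start from $E=\emptyset$. Let $\mathcal B'$ be the set of grid points at which the expression defining $\mathcal B$ exceeds $\epsilon/2$. That expression is $M$-Lipschitz, so every point of $\mathcal B$ is within $\pi/M^2$ of $\mathcal B'$.

Try to choose $\tau_1,\dots,\tau_k\in\mathcal B'$ in turn, so that $\tau_a+\tau_b-\tau_{a'}-\tau_{b'}$ is at distance at least $\pi k^2/M$ from $2\pi\mathbb Z$ unless $\{a,b\}=\{a',b'\}$. Each new condition excludes at most two arcs of length $2\pi k^2/M$. If the choice fails, then $\mathcal B$ has the required covering.

If it succeeds, expand $|P|^4$. There are at most $2k^2$ diagonal terms, and each other geometric sum has modulus at most $M/k^2$. So $P$ is admissible. Also,
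$$\frac\epsilon2<\sum_{j\notin E}|z_j||P(j)|\le\sum_{j\in E_P\setminus E}|z_j|+\frac\epsilon4 .$$
Add $E_P$ to $E$ and repeat. Each round captures mass more than $\epsilon/4$, so at most $4/\epsilon$ rounds succeed. □

Proof of Theorem 4.

*Upper bound.* Fix a small $\epsilon>0$. Choose an integer $M\ge N$, of the same order as $N$, with $4B^2M^{-2s}\le\epsilon\rho^2$. For weights $u\in[0,1]^M$, write
$$T_u(\tau)=\sum_{j\le M}u_j\big(|Y_j-e^{\mathrm ij\tau}Y_j'|^2-2\sigma^2\big)=\mu_u(\tau)+L_u(\tau)+R_u(\tau).$$
Here $\mu_u$ is the mean, $L_u$ is linear in the noise, and
$$R_u(\tau)=\sigma^2\sum_{j\le M} u_j\big(|\zeta_j-e^{\mathrm ij\tau}\zeta_j'|^2-2\big).$$
Reject if for every $\tau$ we have $T_u(\tau)>\epsilon\rho^2$ for one of the weights $\omega$, $\mathbf 1$, or $\mathbf 1_E$ with $E\in\mathcal E$. The integer $k$ is chosen below.

The following four bounds hold with probability tending to one, uniformly over the ball.

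1. For all these $u$ and all $\tau$, $|L_u|\le\epsilon\mu_u+o(\rho^2)$. Indeed $L_u(\tau)$ is normal with variance at most $4\sigma^2\mu_u(\tau)$. A union bound over polynomially many weights and points of a fine grid applies, and $\sigma^2\log N=o(\rho^2)$.

2. $\sup_\tau|R_\omega|\le(2+o(1))\sigma^2\sqrt{\kappa N\ell}$. The part of $R_\omega$ that does not depend on $\tau$ is $O_P(\sigma^2\sqrt N)$. Given $\zeta'$, the rest is a Gaussian trigonometric polynomial of degree at most $N$, with variance $2\sigma^4\sum\omega_j^2|\zeta_j'|^2\sim2\sigma^4\kappa N$. By Bernstein's inequality for derivatives, its supremum is asymptotic to its maximum over $\lceil N\log N\rceil$ equally spaced points. The normal tail bound concludes.

3. $\sup_{\tau,E}|R_{\mathbf 1_E}|\le\epsilon\rho^2$ if $k$ is large enough. Each $R_{\mathbf 1_E}(\tau)/(2\sigma^2)$ is a sum of $|E|$ independent centred exponential variables. A union bound over $\mathcal E$ and a grid gives $C_\epsilon\sigma^2\big(\sqrt{(N/k)\log N}+k\log N\big)$, and $\rho^2\asymp\sigma^2\sqrt{N\log N}$.

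4. $R_{\mathbf 1}=o(\rho^2)$ on any given $C_k$ arcs of length $1/M$. Indeed $R_{\mathbf 1}(\tau)$ and $M^{-1}R_{\mathbf 1}'(\tau)$ have standard deviations $O(\sigma^2\sqrt N)$.

Under the null hypothesis, $T_u=R_u$ at the true shift. At that point $R_\omega$ and $R_{\mathbf 1}$ are $O_P(\sigma^2\sqrt N)$. Together with bound 3, this shows that the level tends to zero.

Under the alternative, apply Lemma 5 to $z_j=(1-\omega_j)c_j\overline{c_j'}/\rho^2$. This is allowed because $1-\omega_j\le(j/N)^{2s}$. We obtain $E$ and $\mathcal B$, and distinguish three kinds of shift.

- If $\tau\in\mathcal B$, then $\mu_{\mathbf 1}(\tau)\ge(1-\epsilon)\rho^2$. Bounds 1 and 4 give $T_{\mathbf 1}(\tau)>\epsilon\rho^2$.
- If $\mu_{\mathbf 1_E}(\tau)\ge4\epsilon\rho^2$, bounds 1 and 3 give $T_{\mathbf 1_E}(\tau)>\epsilon\rho^2$.
- For any other $\tau$, expanding the squares outside $E$ gives
$$\sum_{j\le M}(1-\omega_j)|c_j-e^{\mathrm ij\tau}c_j'|^2\le4\epsilon\rho^2+2B^2N^{-2s}+2\epsilon\rho^2 .$$
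The frequencies above $M$ contribute at most $\epsilon\rho^2$ to the squared distance. By (5.1),
$$\mu_\omega(\tau)\ge2\sigma^2\sqrt{\kappa N\ell}+(2\eta-7\epsilon)\rho^2 .$$
For $\epsilon$ small, bounds 1 and 2 give $T_\omega(\tau)>\epsilon\rho^2$.

So the power tends to one uniformly.

*Lower bound.* Put $\theta=1-\eta$ and $v_j=\theta\sigma^2\sqrt{\ell/(\kappa N)}\,\omega_j$. Let the $c_j$ be independent circular normal variables with variances $v_j$. Riemann sums give
$$\sum j^{2s}v_j\sim\theta B^2,\qquad 2\sum v_j\sim\theta\rho^2 .$$
Thus $c$ lies in the ball with probability tending to one.

Let $Q$ be the law of the data when $c'$ is an independent copy of $c$. As in bound 2, $\sup_\tau|\sum c_j\overline{c_j'}e^{-\mathrm ij\tau}|=o_P(\rho^2)$. Hence $D^2/\rho^2\to\theta>(1-\eta)^2$ in probability.

Put $m=\lceil N^\theta\rceil$ and $\tau_l=2\pi l/m$ for $0\le l<m$. Let $P_l$ be the law of the data when $c_j'=e^{-\mathrm ij\tau_l}c_j$, and put $\Lambda_l=dP_l/dQ$. Under $P_l$, the correlation of $Y_j$ and $Y_j'$ has modulus $r_j=v_j/(\sigma^2+v_j)$. The $r_j$ are nonincreasing, $r_1^2=O(\ell/N)$, and $\sum r_j^2\sim\theta^2\ell$. For $l\ne l'$, a Gaussian integral and summation by parts give
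$$E_Q\Lambda_l\Lambda_{l'}=\prod_j\big|1-r_j^2e^{\mathrm ij(\tau_l-\tau_{l'})}\big|^{-2}=\exp\Big\{O\Big(mr_1^2+\sum_jr_j^4\Big)\Big\}\to1 .$$

Under $P_l$, the variable $\log\Lambda_l$ has mean $-\sum\log(1-r_j^2)\sim\theta^2\log N$ and variance $2\sum r_j^2$. Fix $\theta'\in(\theta^2,\theta)$. By Chebyshev's inequality, $P_l(\Lambda_l\le N^{\theta'})\to1$. The truncated average
$$\bar\Lambda=\frac1m\sum_l\Lambda_l\,I\{\Lambda_l\le N^{\theta'}\}$$
therefore satisfies $E_Q\bar\Lambda\to1$ and $E_Q\bar\Lambda^2\le1+o(1)+N^{\theta'}/m$. Thus $\bar\Lambda\to1$ in $L^2(Q)$.

The untruncated average dominates $\bar\Lambda$ and has mean one, so it tends to one in $L^1(Q)$. Hence $\|m^{-1}\sum_lP_l-Q\|_{TV}\to0$, which completes the proof. □

## 6 Discussion

For a single trait with $s\ge3/4$, Theorems 2 and 3 show that shape invariance can be tested at the same rate as if the location and scale effects were known. No individual of known genotype is needed. If all densities are restricted to a fixed, sufficiently large ball, the same rates hold for separation in total variation, by (4.3) and Lemma 3.

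Several questions are not answered here. We have the exact constant only in the Gaussian model of Section 5. In the mixture model, the randomization of Section 2 secures the level but may lose a constant factor. The factor $\log\log n$ in Theorem 2(ii) is the usual price of adaptation (Spokoiny, 1996), but we have not proved it necessary for this composite hypothesis.

We have also not studied the numerical search over $\hat\Gamma$. For breeding data, the most useful extensions would be to correlated sibs and to a growing number of families, each with its own location and scale.

## REFERENCES

Arias-Castro E., Pelletier B. and Saligrama V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30**, 448-471.

Autin F. and Pouet C. (2011). Test on components of mixture densities. *Stat. Risk Model.* **28**, 389-410.

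Berger R.L. and Boos D.D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89**, 1012-1016.

Billingsley P. (1966). Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete* **5**, 175-179.

Chang M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* **113**, 399-419.

Collier O. (2012). Minimax hypothesis testing for curve registration. *Electron. J. Stat.* **6**, 1129-1154. arXiv:1109.1244.

Ermakov M.S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**, 667-679.

Fromont M., Laurent B. and Reynaud-Bouret P. (2013). The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.* **41**, 1431-1461.

Giné E., Latała R. and Zinn J. (2000). Exponential and moment inequalities for U-statistics. *In* High Dimensional Probability II, Birkhäuser, 13-38.

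Hall P., Lombard F. and Potgieter C.J. (2013). A new approach to function-based hypothesis testing in location-scale families. *Technometrics* **55**, 215-223.

Härdle W. and Marron J.S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* **18**, 63-89.

Houdré C. and Reynaud-Bouret P. (2003). Exponential inequalities, with constants, for U-statistics of order two. *In* Stochastic Inequalities and Applications, Birkhäuser, 55-69.

Ingster Yu.I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31**, 333-337.

Liu G., Li P., Liu Y. and Pu X. (2020). Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. *Scand. J. Statist.* **47**. arXiv:2507.14253.

Maiboroda R.E. (1996). Estimates for distributions of components of mixtures with varying concentrations. *Ukrainian Math. J.* **48**, 618-622.

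Rudelson M. and Vershynin R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

San Cristobal-Gaudy M. and Gijbels I. A semiparametric mixture model with application in genetics. Manuscript, INRA and Institut de Statistique, Université Catholique de Louvain.

Spokoiny V.G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

van der Vaart A.W. and Wellner J.A. (1996). *Weak convergence and empirical processes.* Springer, New York.

Wu Y., Xu J. and Yu S.H. (2023). Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.* **33**, 2519-2558.
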